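# On the Gap between Branching and Cutting Planes in the 0/1 Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polytope without integral points can be refuted by adding cutting planes, or by branching on disjunctions $cx\le\delta \,\vee\, cx\ge\delta+1$ with integral $c$ and $\delta$. Branching simulates cutting. We show that the converse fails in the 0/1 cube, even up to a polynomial. We construct polytopes in $[0,1]^n$, defined by polynomially many clauses of at most nine literals, that have branching refutations of polynomial size but need $n^{\Omega(\log n)}$ Chvátal-Gomory cuts. The lower bound also holds for split cuts and for semantic cutting planes with two premises per inference. Our disjunctions have polynomial encoding length but exponentially large coefficients. With coefficients of quasipolynomial magnitude, we obtain the lower bound $n^{\Omega(\log\log n)}$. Thus Stabbing Planes is strictly stronger than Cutting Planes, as conjectured by Beame et al.

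**Keywords**

Integer programming, cutting plane, branch and bound, Stabbing Planes, proof complexity

# 1 Introduction

Let $P\subseteq[0,1]^n$ be a polytope without integral points. If $c\in\mathbb Z^n$, $\delta\in\mathbb Z$, and $cx<\delta+1$ holds on $P$, then $cx\le\delta$ is a *Chvátal-Gomory cut* for $P$ [Chv73]. A *cutting-plane refutation* adds such cuts one at a time until the polytope is empty [CCT87]. A *branching refutation* replaces $P$ by its two parts with $cx\le\delta$ and $cx\ge\delta+1$, for arbitrary integral $c$ and $\delta$, and continues recursively until all parts are empty. In proof complexity, the two systems are known as Cutting Planes and Stabbing Planes [BFI+18]. They model pure cutting-plane algorithms and branch-and-cut algorithms, respectively.

If all available cuts are added in each round, the power of cutting planes in the cube is well understood. Bockmayr and Eisenbrand [BE97] showed that $n$ rounds suffice for polytopes without integral points, and that polynomially many rounds always yield the integer hull. The worst case is now known to be $\Theta(n^2)$ [ES03, RS17, Del26]. Counting single cuts is harder. Exponential lower bounds are known for Chvátal-Gomory cuts [Pud97], for split cuts [Das10], and for branching [GP24], but they do not distinguish between these systems.

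Beame et al. [BFI+18] proved that branching polynomially simulates cutting planes. They conjectured that the converse is false and proposed the Tseitin formulas as a separating example. Dadush and Tiwari [DT20] then converted the quasipolynomial branching refutations of these formulas into cutting-plane refutations of similar length. Fleming et al. [FGI+21] showed more generally that a branching refutation of size $s$ with coefficients at most $c$ yields a cutting-plane refutation of size $s(cn)^{\log s}$. Basu et al. [BCDJ22, BCDJ23] proved that, in the cube, cuts derived from variable disjunctions are as strong as branching on variables, and that branching can do better outside the cube. To our knowledge, no superpolynomial gap between the two systems was known for polytopes in the cube.

We prove the conjecture of Beame et al. We give formulas in conjunctive normal form with polynomial-size branching refutations, for which the least number of cuts in a refutation is $n^{\Theta(\log n)}$ (Theorem 12). This remains true if we allow all split cuts, which include Gomory mixed-integer cuts and mixed-integer rounding cuts. It even remains true if any inequality may be inferred from two earlier ones whenever the inference is sound for 0/1 vectors. The branching refutations use exponentially large coefficients. A variant with coefficients at most $2^{O(\log^5 n)}$ needs $n^{\Omega(\log\log n)}$ cuts. So the simulation in [FGI+21] cannot be made polynomial for quasipolynomial coefficients.

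Our starting point is the doubling argument of [BE97], which reaches a normal vector with huge entries through a sequence of approximations, one for each binary scale. We turn the number of scales into a lower bound. We take a contradiction on $w$ Boolean variables and tie each variable to the sign of a weighted sum that ranges over $D$ widely separated scales. A branching tree asks for the $w$ signs and has about $2^w$ cases. Informally, a single inequality can detect the sign of a sum at only one of its scales, and a cutting-plane refutation has to go through $D^{\Omega(w)}$ combinations of scales.

Several ingredients are borrowed. Hiding a variable in a table behind a pointer goes back to [RM99, BHP10]. Discarding a small set of assignments for each line of a proof, so that the line depends on few of the hidden variables, is the plan of [HC99, GGKS20]. The argument for Tseitin formulas is that of [Urq87, BW01], and the encoding of a threshold by a decision diagram is standard [ES06]. The new part is Lemma 9 together with Proposition 10. They show that the sign of a linear function can itself be hidden from almost all lines of a refutation.

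Sect. 2 contains the preliminaries. In Sect. 3, we construct the polytopes and their branching refutations. Sect. 4 provides three lemmas on dense subsets of the cube. In Sect. 5, we prove the lower bound, first treating a single sum and then all sums together. In Sect. 6, we choose the parameters.

# 2 Preliminaries

We write $cx$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The *density* of $Q\subseteq\{0,1\}^d$ is $|Q|/2^d$. A *literal* is an expression $x_j$ or $1-x_j$. A *clause* is an inequality saying that a sum of literals is at least 1. A *formula* $F$ is a set of clauses, and $P(F)$ is the set of points of $[0,1]^n$ that satisfy them.

A *branching refutation* of $F$ is a binary tree. The two edges below each inner vertex are labelled $cx\le\delta$ and $cx\ge\delta+1$, with $c$ and $\delta$ integral. For each leaf, no point of $P(F)$ satisfies all inequalities on the path to it.

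A *split cut* for a polytope $P$ is an inequality that is valid for both $P\cap(cx\le\delta)$ and $P\cap(cx\ge\delta+1)$, for some integral $c$ and $\delta$ [CKS90]. Every Chvátal-Gomory cut is a split cut. A *refutation by cuts* starts with $P(F)$ and adds one cut for the current polytope at a time, until the polytope is empty.

A *semantic refutation* of $F$ is a sequence of linear inequalities with real coefficients, called *lines*, that ends with $0\le-1$ (see [FHL16]). Each line is either a clause of $F$, or is satisfied by all 0/1 vectors that satisfy some set of at most two earlier lines.

**1. Lemma** *If $F$ has a refutation by $s$ split cuts, then it has a semantic refutation with at most $5(n+1)(s+1)$ lines.*

**Proof:** Consider a split cut for the current system of inequalities. By the Farkas lemma and Carathéodory's theorem [Sch86], for each side of the disjunction there is a nonnegative combination of at most $n+1$ current inequalities that, together with this side, implies the cut. This includes the case that the side is empty. Each of the two combinations is obtained in at most $2(n+1)$ lines. Every 0/1 vector lies on one of the sides, so the cut follows from the two combinations. When the polytope is empty, one more combination gives $0\le-1$. ∎

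The next lemma uses the Hadamard inequality in the same way as [BE97].

**2. Lemma** *Let $R$ be the convex hull of a nonempty set of integral points of $[-b,b]^k$, where $b\ge1$. Every $z\in\mathbb Z^k\setminus R$ has distance at least $(2b\sqrt k)^{-(k-1)}$ from $R$.*

**Proof:** Choose a set $E$ of unit vectors that spans a complement of the direction space of $\operatorname{aff}R$. Then $R$ is described by the equations of the hyperplanes $\operatorname{aff}R+\operatorname{span}(E\setminus\{e\})$, $e\in E$, and by inequalities for the hyperplanes $\operatorname{aff}R'+\operatorname{span}E$, where $R'$ is a facet of $R$. Each of these hyperplanes contains an integral point. Each is parallel to $k-1$ linearly independent integral vectors of norm at most $2b\sqrt k$. By Cramer's rule and the Hadamard inequality, it has an integral normal of norm at most $(2b\sqrt k)^{k-1}$. The point $z$ violates one of the resulting constraints, and does so by at least 1. ∎

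Let $G$ be a connected cubic graph with vertex set $V$ and edges $1,\dots,w$. Assign charges $\chi(v)\in\{0,1\}$ with odd sum to the vertices. A vector $\alpha\in\{0,1\}^w$ *violates* $v$ if the sum of $\alpha_i$ over the three edges at $v$ differs from $\chi(v)$ modulo 2. Every $\alpha$ violates some vertex, and for each $v$ there is an $\alpha$ that violates only $v$. Let $\partial(G)$ be the least number of edges leaving a set $X\subseteq V$ with $|V|/3<|X|\le2|V|/3$. For every sufficiently large even $|V|$, there are such graphs with $\partial(G)=\Omega(w)$ [Bol88].

**3. Lemma** *Let $N_1,\dots,N_S\subseteq\{0,1\}^w$, with $N_S=\{0,1\}^w$. Suppose that for each $t$, either there is a vertex violated by all elements of $N_t$, or $N_t$ is contained in the union of at most two earlier sets. Then membership in some $N_t$ depends on at least $\partial(G)$ coordinates.*

**Proof:** Define the cost of $N_t$ as the least size of a set $X\subseteq V$ such that each element of $N_t$ violates a vertex of $X$. The cost is monotone and subadditive. It is at most 1 for sets of the first kind, and it is $|V|$ for $N_S$. So the first $N_t$ of cost greater than $|V|/3$ has cost at most $2|V|/3$. Let $X$ attain this cost, and let $i$ be an edge whose only end in $X$ is $v$. By minimality, some $\alpha\in N_t$ violates $v$ and no other vertex of $X$. After changing $\alpha_i$, no vertex of $X$ is violated, so the new vector is not in $N_t$. ∎

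# 3 Polytopes with small branching refutations

## 3.1 The construction

Fix $G$ and $\chi$ as above and an integer $D\ge2$. We set

$$
\begin{gathered}
k=256\,w\lceil\log D\rceil,\qquad \ell=k^3,\qquad L=(D+1)\ell,\qquad \Lambda=4w\ell^2,\\
\mu=4\ell LkD,\qquad M=1+4\ell(2\mu-1),\qquad H=2M^2L,\qquad m_0=HkD .
\end{gathered}
$$

These numbers are bounded by a polynomial in $w$ and $D$. Since $k\ge256$ and $D^w\le2^{k/256}$, we have

$$
24\log k<k,\qquad M\le64k^{10}D^2\le2^\ell,\qquad \Lambda\le k^7<2^{k/2}.\tag{1}
$$

Let $m\ge m_0$ be an integer. Each edge of $G$ receives its own *block* of variables, which we describe now.

**The sum.** A block contains variables $z_1,\dots,z_{ML}$. They are divided into consecutive *levels* $0,\dots,L-1$ of $M$ variables each. Let $a(\tau)$ be the level of $z_\tau$, and put

$$
U_\tau=\sum_{j\le\tau}2^{a(j)}z_j,\qquad W_\tau=\sum_{j\le\tau}2^{a(j)},\qquad U=U_{ML},\qquad W=W_{ML}.
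$$

Further, let $C=(M-1)/2$ and $\Theta=C\,2^L$.

**The nodes.** For $0\le\tau\le ML$ and $\theta\in\mathbb Z$, the *truth value* of the pair $(\tau,\theta)$ is 1 if $U_\tau\ge\theta$, and 0 otherwise. The pair is *trivial* if $\theta\le0$ or $\theta>W_\tau$. In that case its truth value does not depend on $z$. A *node* is a nontrivial pair such that $2^{a(\tau)}$ divides $\theta$. Since $W_\tau<2M\,2^{a(\tau)}$, there are at most $H$ nodes. The *output node* is $(ML,\Theta)$.

The *children* of a node $h=(\tau,\theta)$ are the pairs
$$h_\zeta=(\tau-1,\ \theta-\zeta\,2^{a(\tau)}),\qquad \zeta\in\{0,1\}.$$
Each child is a node or is trivial. If $z_\tau=\zeta$, then $h$ and $h_\zeta$ have the same truth value.

**The tables.** For each node $h$, the block contains *entries* $q_{h,1},\dots,q_{h,m}$ and *pointer variables* $p_{h,1},\dots,p_{h,m-1}$. We put $p_{h,0}=1$ and $p_{h,m}=0$. Entry $j$ is *selected* if $p_{h,j-1}=1$ and $p_{h,j}=0$. Define

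$$
\lambda^0_{h,j}=(1-p_{h,j-1})+p_{h,j}+q_{h,j},\qquad
\lambda^1_{h,j}=(1-p_{h,j-1})+p_{h,j}+(1-q_{h,j}).
$$

On 0/1 vectors, $\lambda^\alpha_{h,j}$ vanishes exactly if entry $j$ is selected and has value $\alpha$.

To *forbid* the values $\alpha_1,\dots,\alpha_d$ for the nodes $h^1,\dots,h^d$ means to include, for all $j_1,\dots,j_d$, the clause

$$
\lambda^{\alpha_1}_{h^1,j_1}+\dots+\lambda^{\alpha_d}_{h^d,j_d}\ \ge\ 1 .
$$

To forbid them *when $z_\tau=\zeta$* means to add to each of these clauses the literal that vanishes for $z_\tau=\zeta$.

**4. Definition** *The formula $F(G,D,m)$ consists of the following clauses.*

- *Node clauses. In each block, for each node $h=(\tau,\theta)$ and each $\zeta\in\{0,1\}$, we forbid different values for $h$ and $h_\zeta$ when $z_\tau=\zeta$. If $h_\zeta$ is trivial, we instead forbid for $h$ the value opposite to the truth value of $h_\zeta$, when $z_\tau=\zeta$.*
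- *Parity clauses. For each vertex $v$, we forbid for the output nodes of the three edges at $v$ each triple of values that violates $v$.*

Each clause has at most nine literals. There are at most $7wm^3$ clauses, and the number $n$ of variables satisfies $m\le n\le3wm^2$.

## 3.2 Two upper bounds

To *read* a node $h$ means to branch on $p_{h,1},p_{h,2},\dots$ until the first $j$ with $p_{h,j}=0$ is found, and then to branch on $q_{h,j}$. This tree has $2m$ leaves. At each leaf, some $\lambda^\alpha_{h,j}$ is fixed to 0, and we say that the value $\alpha$ has been read.

**5. Proposition** *The formula $F(G,D,m)$ has*

*(a) a branching refutation with at most $72\cdot2^wm^3$ leaves, in which all coefficients of the disjunctions have absolute value at most $4^L$;*

*(b) a refutation by at most $(2m)^w$ Chvátal-Gomory cuts.*

**Proof:** (a) For each block, each node $h=(\tau,\theta)$ and each $j$, consider the two inequalities

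$$
U_\tau\ \ge\ \theta-W\lambda^1_{h,j},\qquad\qquad U_\tau\ \le\ \theta-1+W\lambda^0_{h,j}.\tag{2}
$$

We go through them in the order of increasing $\tau$. For each one, we branch on whether it holds or is violated by at least 1. We close the second branch as follows and continue in the first.

Suppose that $U_\tau\le\theta-1-W\lambda^1_{h,j}$. Branch on $z_\tau$ and on the at most three variables in $\lambda^1_{h,j}$. If $\lambda^1_{h,j}\ge1$, then $U_\tau<0$, which is infeasible. So let $\lambda^1_{h,j}=0$ and $z_\tau=\zeta$, and write $h_\zeta=(\tau-1,\theta')$. Then $U_{\tau-1}\le\theta'-1$.

If $h_\zeta$ is trivial with truth value 1, this inequality is infeasible. If $h_\zeta$ is trivial with truth value 0, a node clause is violated. Otherwise we read $h_\zeta$. The value 0 violates a node clause. The value 1 gives $U_{\tau-1}\ge\theta'$ by an earlier inequality (2), which is a contradiction. The second inequality in (2) is treated symmetrically. Each closed branch has at most $32m$ leaves, so this part contributes at most $64wHm^2\le64wm^3$ leaves.

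Now all inequalities (2) are available. In each of the $w$ blocks, we branch on $U\le\Theta-1$ or $U\ge\Theta$. The outcomes form a vector $\alpha\in\{0,1\}^w$, which violates some vertex $v$. We read the output nodes of the three edges at $v$. If the values agree with $\alpha$, a parity clause is violated. If not, an inequality (2) is violated. This part contributes at most $2^w(2m)^3$ leaves. All coefficients are at most $4W\le4M2^L\le4^L$ in absolute value.

(b) Read all $w$ output nodes. The resulting tree branches only on variables and has $(2m)^w$ leaves, each of which violates a parity clause. It therefore gives a resolution refutation with fewer than $(2m)^w$ steps. A resolvent of two clauses is a Chvátal-Gomory cut [CCT87]. ∎

The refutation in (b) ignores the sums and the node clauses. We will show that cutting planes gain little from them.

# 4 Dense subsets of the 0/1 cube

The first lemma cuts off the upper tails of a sequence of functions.

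**6. Lemma** *Let $g_1,\dots,g_S$ be real functions on $\{0,1\}^d$, where $S\le2^{k-1}$. Put $K_0=\{0,1\}^d$. For $t=1,\dots,S$, let $\beta_t$ be the largest number such that the set*
$$T_t=\{\xi\in K_{t-1}\mid g_t(\xi)\ge\beta_t\}$$
*has density at least $2^{-k}$, and put*
$$K_t=\{\xi\in K_{t-1}\mid g_t(\xi)\le\beta_t\}.$$
*Then all $K_t$ have density greater than $1/2$, so no coordinate is constant on $K_t$. At most $k$ coordinates are constant on $T_t$.*

**Proof:** If $K_{t-1}$ has density greater than $1/2$, then $\beta_t$ exists. By its maximality, $K_{t-1}\setminus K_t$ has density less than $2^{-k}$. The first claim follows by induction. A set on which $k+1$ coordinates are constant has density less than $2^{-k}$. ∎

We call $K_t$ the *kept set* and $T_t$ the *top set* at time $t$. Every element of the top set has a value of $g_t$ at least as large as that of every element of the kept set.

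The next lemma is a quantitative form of a standard argument on dissociated sets (see [TV06]).

**7. Definition** *A vector in $\mathbb R^d$ is* simple *if it is a real linear combination of at most $k$ vectors from $\{-1,0,1\}^d$. For $\gamma\in\mathbb R^d$ with $d\ge k$, let $\operatorname{sep}(\gamma)$ be the largest $\varepsilon\ge0$ such that there are $k$ components of $\gamma$ whose $2^k$ subset sums have pairwise distance at least $\varepsilon$.*

Appending components to $\gamma$ does not decrease $\operatorname{sep}(\gamma)$. Deleting components of a simple vector leaves it simple.

**8. Lemma** *Let $\gamma\in\mathbb R^d$, $d\ge k$, and $\varepsilon=\operatorname{sep}(\gamma)$.*

*(a) For each $\beta\in\mathbb R$, the set of $\xi\in\{0,1\}^d$ with $\beta-\Lambda\varepsilon<\gamma\xi\le\beta$ has density at most $\Lambda2^{-k}$.*

*(b) There is a simple vector $\tilde\gamma$ with $\|\gamma-\tilde\gamma\|_\infty\le\varepsilon$.*

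**Proof:** (a) The set is empty if $\varepsilon=0$. Otherwise, fix all coordinates of $\xi$ except the $k$ coordinates from the definition of $\varepsilon$. At most $\Lambda$ of the $2^k$ remaining values of $\gamma\xi$ lie in the given interval.

(b) Let $I$ be an inclusion-maximal set of indices such that the subset sums of $(\gamma_i)_{i\in I}$ have pairwise distance greater than $\varepsilon$. Then $|I|<k$. For $a\notin I$, two different subsets of $I\cup\{a\}$ have sums within distance $\varepsilon$, and exactly one of them contains $a$. So every component $\gamma_a$, including those with $a\in I$, is within $\varepsilon$ of a number $\tilde\gamma_a=\sum_{i\in I}A_{ia}\gamma_i$ with $A_{ia}\in\{-1,0,1\}$. The vector $\tilde\gamma$ is a linear combination of the rows of $A$. ∎

We come to the geometric core of the proof. For $y=(y_0,\dots,y_{\ell-1})$, let

$$u(y)=\sum_{a=0}^{\ell-1}2^ay_a .$$

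Let $B^1$ and $B^0$ be the sets of integral points of $[-2\ell,2\ell]^\ell$ with $u(y)>0$ and $u(y)<0$, respectively. For $\kappa=(\kappa_0,\dots,\kappa_{\ell-2})\in\{0,1\}^{\ell-1}$, define $\Delta(\kappa)\in\{-1,0,1,2\}^\ell$ by

$$\Delta(\kappa)_a=2\kappa_a-\kappa_{a-1},\qquad\text{where }\kappa_{-1}=\kappa_{\ell-1}=0 .$$

One may think of $\kappa$ as a sequence of carries. The map $\Delta$ extends to an injective linear map, and $u(\Delta(\kappa))=0$.

The lemma says that inequalities with simple normals, if they hold for a dense set of the points $\ell\Delta(\kappa)$, leave integral points on both sides of the hyperplane $u=0$. The number of inequalities plays no role.

**9. Lemma** *Let $Q\subseteq\{0,1\}^{\ell-1}$ have density at least $2^{-k}$, and let $\alpha\in\{0,1\}$. There is a point $y\in B^\alpha$ such that, for every simple vector $c\in\mathbb R^\ell$,*

$$
\min_{\kappa\in Q}\ c\,(\ell\Delta(\kappa))\ \le\ cy\ \le\ \max_{\kappa\in Q}\ c\,(\ell\Delta(\kappa)).
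$$

**Proof:** Let $R$ be the convex hull of the points $\ell\Delta(\kappa)$, $\kappa\in Q$, and put $\eta=\ell^{-3k}$. We first find a point of $B^\alpha$ within distance $\eta$ of $R$.

An affine space of dimension $d$ contains at most $2^d$ points of the 0/1 cube. So $\Delta(Q)$ contains affinely independent points $v_0,\dots,v_d$ with $d\ge\ell-1-k$. Let $E$ be the linear span of the vectors $v_j-v_0$. Then $\dim E^\perp\le k+1$.

Project the $2^\ell$ points of $\{0,1\}^\ell$ orthogonally onto $E^\perp$. The images lie in a ball of radius $\sqrt\ell$. If their pairwise distances were all greater than $\eta$, comparing volumes would give

$$
2^\ell\ \le\ (1+2\sqrt\ell/\eta)^{k+1}\ \le\ \ell^{(3k+1)(k+1)}\ \le\ \ell^{8k^2}\ =\ 2^{24k^2\log k},
$$

contrary to (1). Hence the difference $e$ of two distinct 0/1 vectors has distance at most $\eta$ from $E$. Binary representations are unique, so $u(e)\ne0$. Replacing $e$ by $-e$ if necessary, we give $u(e)$ the sign required for $B^\alpha$.

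Let $\sum_j\sigma_j(v_j-v_0)$ be the point of $E$ nearest to $e$, and define

$$
y=\ell v_0+e-\sum_{j=1}^d\lfloor\sigma_j\rfloor(v_j-v_0),\qquad
\bar y=\ell v_0+\sum_{j=1}^d(\sigma_j-\lfloor\sigma_j\rfloor)(v_j-v_0).
$$

Then $y$ is integral, $u(y)=u(e)$, and $\|y-\bar y\|\le\eta$. The fractional parts of the $\sigma_j$ add up to at most $d\le\ell$. Therefore $\bar y$ is a convex combination of $\ell v_0,\dots,\ell v_d$ and lies in $R$. Since $R\subseteq[-2\ell,2\ell]^\ell$ and $\eta<1$, we get $y\in B^\alpha$.

Now let $c$ be a linear combination of the rows of a matrix $A\in\{-1,0,1\}^{k\times\ell}$. The polytope $AR$ is the convex hull of integral points of $[-2\ell^2,2\ell^2]^k$. By Lemma 2, integral points outside $AR$ have distance at least $(4\ell^2\sqrt k)^{-(k-1)}\ge\ell^{3-3k}$ from it. But $Ay$ is integral and

$$\|Ay-A\bar y\|\ \le\ \sqrt{k\ell}\,\eta\ \le\ \ell^{1-3k}.$$

So $Ay\in AR$. It follows that $c$ takes the value $cy$ at some point of $R$. ∎

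# 5 A lower bound for cutting planes

## 5.1 A single block

A 0/1 assignment to the variables of a block is called *$\alpha$-correct* if each node has exactly one selected entry, this entry equals the truth value of the node, and the output node has truth value $\alpha$. Such an assignment satisfies all node clauses of the block.

We construct decreasing sets of 0-correct and 1-correct assignments on which a given sequence of linear functions has almost the same maxima. The index $J$ below is the scale at which the sign of $U-\Theta$ is decided.

**10. Proposition** *Let $g_1,\dots,g_S$ be linear functions of the variables of a block, where $S\le2^{k/2}$. There is a random variable $\omega$ that determines, for each $t$, whether $t$ is called* regular, *as well as numbers $0\le\varepsilon_t(1)\le\dots\le\varepsilon_t(D+1)$, such that the following holds.*

*(a) Each $t$ is regular with probability at least $1-2/D$.*

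*(b) For each value of $\omega$, each $J\in\{1,\dots,D\}$ and $\alpha\in\{0,1\}$, there are sets $Y_0^\alpha\supseteq Y_1^\alpha\supseteq\dots\supseteq Y_S^\alpha\ne\emptyset$ of $\alpha$-correct assignments with the following property. Let $\varphi_t^\alpha$ and $\psi_t^\alpha$ be the maxima of $g_t$ on $Y_{t-1}^\alpha$ and on $Y_t^\alpha$, respectively. If $t$ is regular, then for all $\alpha,\alpha'\in\{0,1\}$*

$$\psi_t^\alpha\ \le\ \varphi_t^\alpha-\Lambda\,\varepsilon_t(J),\tag{3}$$

$$\psi_t^\alpha\ \le\ \varphi_t^{\alpha'}-\Lambda\,\varepsilon_t(J)+4\ell^2\,\varepsilon_t(J+1).\tag{4}$$

**Proof:** We write $g_t[x]$ for the coefficient of a variable $x$ in $g_t$.

*The random choices.* For each node $h$, choose $j_h\in\{1,\dots,m\}$ uniformly. For each level, choose a uniformly random bijection between its $M$ variables and the $M$ labels

$$
z^*,\qquad z^+_{\nu,j}\ \ (0\le j<\mu),\qquad z^-_{\nu,j}\ \ (1\le j<\mu),\qquad\text{where }1\le\nu\le4\ell .
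$$

We call $z^*$ the *reference variable* of the level, and we put $z^-_{\nu,0}=z^*$ for all $\nu$. All choices are independent, and together they form $\omega$.

We apply Lemma 6 to each of the following sequences of functions. Each application is called a *buffer* and has a *distinguished coordinate*.

- For each node $h$, take the functions $\xi\mapsto\sum_{j=1}^m g_t[q_{h,j}]\,\xi_j$ on $\{0,1\}^m$. The distinguished coordinate is $j_h$.
- For each level and each $\nu$, take the functions $\xi\mapsto\sum_{j=0}^{\mu-1}\big(g_t[z^+_{\nu,j}]-g_t[z^-_{\nu,j}]\big)\,\xi_j$ on $\{0,1\}^\mu$. The distinguished coordinate is 0.

We call $t$ regular if, in every buffer, the distinguished coordinate takes both values on the top set at time $t$.

For a buffer of the first kind, the top set does not depend on $j_h$, so this fails with probability at most $k/m$. For a buffer of the second kind, the $\mu$ pairs $(z^+_{\nu,j},z^-_{\nu,j})$ consist of $2\mu$ distinct variables chosen uniformly from the level. Their joint distribution is invariant under permuting the pairs, and the construction in Lemma 6 commutes with permutations of the coordinates. So all coordinates are constant on the top set with the same probability, which is at most $k/\mu$. Thus $t$ is irregular with probability at most

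$$Hk/m+4\ell Lk/\mu\ \le\ 2/D .$$

This proves (a).

Let $\gamma_t(a)$ be the coefficient in $g_t$ of the reference variable of level $a$. For $J=1,\dots,D+1$, define

$$\varepsilon_t(J)=\operatorname{sep}\big(\gamma_t(0),\dots,\gamma_t(J\ell-1)\big).$$

From now on, $\omega$ and $J\le D$ are fixed. The levels $J\ell,\dots,(J+1)\ell-1$ form the *window*, and the levels $0,\dots,J\ell-1$ are the *low levels*. Let $c_t\in\mathbb R^\ell$ and $b_t\in\mathbb R^{J\ell}$ be the vectors of the numbers $\gamma_t(a)$ for the window and for the low levels, respectively.

*The low levels.* Put $Z_0=\{0,1\}^{J\ell}$ and

$$
Z_t=\Big\{d\in Z_{t-1}\ \Big|\ b_td\le\max_{d'\in Z_{t-1}}b_td'-\Lambda\varepsilon_t(J)\Big\}.\tag{5}
$$

By Lemma 8(a), each step removes a set of density at most $\Lambda2^{-k}$. By (1), we have $S\Lambda<2^k$, so $Z_S\ne\emptyset$.

*The window.* Apply Lemma 8(b) to $(b_t,c_t)$ and delete the low components. This gives a simple vector $\tilde c_t\in\mathbb R^\ell$ with $\|c_t-\tilde c_t\|_\infty\le\varepsilon_t(J+1)$. Hence

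$$
|c_ty-\tilde c_ty|\ \le\ 2\ell^2\varepsilon_t(J+1)\qquad\text{for all }y\in B^0\cup B^1.\tag{6}
$$

Apply Lemma 6 to the functions $\kappa\mapsto\tilde c_t(\ell\Delta(\kappa))$ on $\{0,1\}^{\ell-1}$. Let $\beta_t$, $K_t$, $T_t$ be the resulting numbers and sets, and define

$$B_t^\alpha=\{y\in B^\alpha\mid\tilde c_sy\le\beta_s\text{ for all }s\le t\}.$$

Lemma 9 with $Q=K_S$ shows that $B_S^\alpha\ne\emptyset$. Lemma 9 with $Q=T_t\subseteq K_{t-1}$ gives, for each $\alpha'$, a point $y'\in B_{t-1}^{\alpha'}$ with $\tilde c_ty'\ge\beta_t$. Together with (6), this point satisfies

$$
c_ty\ \le\ c_ty'+4\ell^2\varepsilon_t(J+1)\qquad\text{for all }y\in B_t^0\cup B_t^1.\tag{7}
$$

*The assignments.* In each level outside the window, choose once and for all $C$ variables other than the reference variable. Let $Y_t^\alpha$ be the set of all assignments that can be obtained as follows.

1. Choose $y\in B_t^\alpha$ and $d\in Z_t$.
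2. In each level $a$ outside the window, set the $C$ chosen variables to 1. If $a$ is low, set the reference variable to $d_a$. Set all other variables of the level to 0.
3. In each level $J\ell+a$ of the window, set the reference variable to 0. For each $\nu$, choose a vector $\xi$ from the kept set at time $t$ of the corresponding buffer, such that $\xi_0=1$ exactly if $\nu\le y_a+2\ell$. Set $z^+_{\nu,j}=\xi_j$ for $j\ge0$, and $z^-_{\nu,j}=1-\xi_j$ for $j\ge1$.
4. For each node $h$, set $p_{h,j}=1$ exactly for $j<j_h$. Choose the vector of entries from the kept set at time $t$ of the buffer of $h$, such that $q_{h,j_h}$ is the truth value of $h$.

No coordinate is constant on a kept set, so these choices are always possible. The sets $Y_t^\alpha$ are therefore nonempty, and they decrease with $t$.

In step 3, the variables of level $J\ell+a$ add up to $4\ell(\mu-1)+y_a+2\ell=C+y_a$. Thus

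$$
U-\Theta\ =\ 2^{J\ell}u(y)+\sum_{a<J\ell}2^ad_a-C .
$$

The sum over the low levels lies in $[0,2^{J\ell})$, and $0<C\le2^{J\ell}$ by (1). So $U\ge\Theta$ if $u(y)\ge1$, and $U<\Theta$ if $u(y)\le-1$. Hence all assignments in $Y_t^\alpha$ are $\alpha$-correct.

*The inequalities.* The variables set for one value of $\nu$ in step 3 contribute to $g_t$ the amount

$$
\sum_{j=0}^{\mu-1}\big(g_t[z^+_{\nu,j}]-g_t[z^-_{\nu,j}]\big)\xi_j\ +\ g_t[z^*]\,\xi_0\ +\ \sum_{j=1}^{\mu-1}g_t[z^-_{\nu,j}].
$$

The first term is the function of the buffer, and the last term is a constant. The middle terms add up, over all $\nu$, to $\gamma_t(J\ell+a)(y_a+2\ell)$. So every assignment $x$ built by steps 1–4, at any time and for either $\alpha$, satisfies

$$
g_t(x)\ =\ \mathrm{const}_t+c_ty+b_td+\Sigma_t(x).\tag{8}
$$

Here $\Sigma_t(x)$ is the sum of the $t$-th functions of the buffers used in steps 3 and 4, evaluated at the chosen vectors.

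Let $t$ be regular, and let $x\in Y_t^\alpha$ be built from $y$ and $d$. Let $d'$ maximize $b_t$ on $Z_{t-1}$, and let $y'\in B_{t-1}^{\alpha'}$ be arbitrary. By regularity, we can complete $y'$ and $d'$ to an assignment $x'\in Y_{t-1}^{\alpha'}$ in which all vectors in steps 3 and 4 come from the top sets at time $t$. Then $\Sigma_t(x)\le\Sigma_t(x')$. With (5) and (8), we get

$$
g_t(x)\ \le\ g_t(x')-\Lambda\varepsilon_t(J)+c_ty-c_ty'.
$$

The choice $\alpha'=\alpha$ and $y'=y$ gives (3). The point $y'$ from (7) gives (4). ∎

## 5.2 All blocks together

Inequality (4) lets us ignore the output of a block at the price of an error. Inequality (3) provides a gain. We show that the largest gain pays for the errors of all but a few blocks.

**11. Theorem** *Let $G$ be a connected cubic graph with $w$ edges, and let $D\ge2$, $m\ge m_0$ and $r=\lfloor\partial(G)/2\rfloor$. Every semantic refutation of $F(G,D,m)$ has at least $D^r/2^{2w+1}$ lines.*

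**Proof:** We may assume $r\ge1$. Suppose that $f_tx\le\delta_t$, $t=1,\dots,S$, is a semantic refutation with $S<D^r/2^{2w+1}$. Then $S\le D^w\le2^{k/2}$.

Write $f_t$ as a sum of $w$ linear functions, one for each block. Apply Proposition 10 to the $S$ functions of each block $i$. Choose the variables $\omega_i$ and uniform indices $J_i\in\{1,\dots,D\}$, all independently. Objects that belong to block $i$ carry the additional index $i$.

Fix $t$. Call block $i$ regular if $t$ is regular for it. Let $\varepsilon^*_t$ be the maximum of $\varepsilon_{i,t}(J_i)$ over the regular blocks, or 0 if there are none. Call a regular block *critical* if $\varepsilon_{i,t}(J_i+1)>\varepsilon^*_t$. Let $I_t$ be the set of blocks that are irregular or critical.

*The sets $I_t$ are small.* By independence, at least $r$ blocks are irregular with probability at most $2^w(2/D)^r$.

To count the critical blocks, condition on all $\omega_i$. For a critical block $i$, the interval

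$$\big[\varepsilon_{i,t}(J_i),\ \varepsilon_{i,t}(J_i+1)\big)$$

contains $\varepsilon^*_t$. If $r+1$ given blocks are critical, their intervals therefore have a common point. Then the left end point of one of these intervals lies in all the others. For a fixed block, the intervals belonging to different values of $J_i$ are disjoint. So the index $J_i$ of that one block determines the indices of the other $r$ blocks. Consequently, at least $r+1$ blocks are critical with probability at most $2^w(r+1)D^{-r}$.

The two bounds add up to at most $2^{2w+1}D^{-r}<1/S$. We can thus fix all random choices so that, for every $t$,

$$|I_t|\ \le\ 2r-1\ <\ \partial(G).\tag{9}$$

*Each line projects onto $I_t$.* For $\alpha\in\{0,1\}^w$, let $Y_t(\alpha)=\prod_iY_{i,t}^{\alpha_i}$ and

$$
\Phi_t(\alpha)=\sum_{i\in I_t}\varphi_{i,t}^{\alpha_i}+\sum_{i\notin I_t}\min\big(\varphi_{i,t}^0,\varphi_{i,t}^1\big).
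$$

This function depends only on the coordinates in $I_t$. We claim that

$$
\max_{x\in Y_t(\alpha)}f_tx\ \le\ \Phi_t(\alpha)\ \le\ \max_{x\in Y_{t-1}(\alpha)}f_tx.\tag{10}
$$

The right-hand side equals $\sum_i\varphi_{i,t}^{\alpha_i}$, which gives the second inequality. The left-hand side equals $\sum_i\psi_{i,t}^{\alpha_i}$. For an irregular block, we use $\psi_{i,t}^{\alpha_i}\le\varphi_{i,t}^{\alpha_i}$. For a critical block, we use (3). For every other block, we use (4) and $\varepsilon_{i,t}(J_i+1)\le\varepsilon_t^*$. Adding up, we obtain

$$
\sum_i\psi_{i,t}^{\alpha_i}\ \le\ \Phi_t(\alpha)-\Lambda\sum_{i\text{ regular}}\varepsilon_{i,t}(J_i)+4w\ell^2\varepsilon^*_t\ \le\ \Phi_t(\alpha),
$$

because $\Lambda=4w\ell^2$. This proves (10).

*The contradiction.* Let $N_t=\{\alpha\mid\Phi_t(\alpha)>\delta_t\}$. We check the hypotheses of Lemma 3. The last line is violated by all points of the nonempty set $Y_S(\alpha)$. So $N_S=\{0,1\}^w$ by (10).

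If $\alpha\in N_t$, then by (10) some $x\in Y_{t-1}(\alpha)$ violates line $t$. Block $i$ of $x$ is $\alpha_i$-correct for each $i$. There are three cases.

- Line $t$ is a node clause. Then no such $x$ exists, and $N_t$ is empty.
- Line $t$ is a parity clause of the vertex $v$. Then $\alpha$ violates $v$.
- Line $t$ is inferred from at most two earlier lines. Then $x$ violates one of them, say line $s<t$. Since $Y_{t-1}(\alpha)\subseteq Y_s(\alpha)$, the first inequality in (10) gives $\alpha\in N_s$.

By Lemma 3, membership in some $N_t$ depends on at least $\partial(G)$ coordinates. This contradicts (9). ∎

# 6 Polynomial branching versus superpolynomial cutting

It remains to choose $D$ and $m$.

**12. Theorem** *There are two infinite families of unsatisfiable formulas, each formula having $n$ variables and $n^{O(1)}$ clauses of at most nine literals, with the following properties.*

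*(a) The formulas of the first family have branching refutations with $n^{O(1)}$ leaves and disjunctions of polynomial encoding length. The least number of Chvátal-Gomory cuts in a refutation, the least number of split cuts in a refutation, and the least number of lines in a semantic refutation are all $n^{\Theta(\log n)}$.*

*(b) The formulas of the second family have branching refutations with $n^{O(1)}$ leaves in which all coefficients have absolute value at most $2^{O(\log^5n)}$. Each of the three numbers in (a) is $n^{\Omega(\log\log n)}$.*

**Proof:** Take connected cubic graphs $G$ with $w\to\infty$ and $\partial(G)=\Omega(w)$.

(a) Let $D=2^w$ and $m=m_0$. Then $2^w\le m\le2^{O(w)}$, so $\log n=\Theta(w)$. Since $L\le m$, Proposition 5(a) gives the branching refutation. Theorem 11 gives the lower bound $2^{\Omega(w^2)}=n^{\Omega(\log n)}$ for semantic refutations. By Lemma 1, it carries over to split cuts and hence to Chvátal-Gomory cuts. The matching upper bounds follow from Proposition 5(b) and Lemma 1.

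(b) Let $D=w$ and $m=2^w$. For large $w$, we have $m\ge m_0$. Again $\log n=\Theta(w)$, and now $L=O(w^4\log^3w)=O(\log^5n)$. Proposition 5(a) gives the branching refutation. Theorem 11 and Lemma 1 give the lower bound $2^{\Omega(w\log w)}=n^{\Omega(\log\log n)}$. ∎

The linear programs at the leaves of these trees have infeasibility certificates of polynomial encoding length [Sch86]. So the branching refutations are of polynomial size also when measured in bits. Branching polynomially simulates Chvátal-Gomory cuts [BFI+18] and split cuts [BCDJ22], which gives the following corollary.

**13. Corollary** *On formulas in conjunctive normal form, Stabbing Planes is strictly stronger than Cutting Planes and strictly stronger than refutations by split cuts. Semantic cutting planes with two premises per inference do not polynomially simulate Stabbing Planes.*

Our proof needs weights that range over many scales. It leaves open whether cutting planes polynomially simulate branching refutations whose coefficients are bounded by a polynomial in $n$.
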